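# A Short Convergence Proof for Muon with Compression and Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** `FedCALM`, due to Bystrov, Chirkov, Medyakov, Bylinkin and Beznosikov, is a federated version of Muon with local steps and two compressed messages per round. We give a short, self-contained proof of its convergence theorem under the same assumptions. All estimates are made along one virtual path that advances at every local step. One induction then controls both compressors, and a second controls the momentum. The argument also improves the leading term of the round complexity by a factor $\beta K$, where $\beta$ is the compression parameter and $K$ is the number of local steps. Our bound is non-asymptotic. It retains a lower-order term that the original proof discards, and an example shows that some such term is needed.

## 1 Introduction

In Federated Learning (FL), $M$ clients and a server jointly solve

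$$\min_{x\in\mathbb R^{d_1\times d_2}}\Big[f(x)=\frac1M\sum_{i=1}^M f_i(x)\Big],$$

where only client $i$ has access to $f_i$. Communication can be saved by sending messages less often and by making them shorter. Bystrov et al. [1] do both for the spectral optimizer `Muon`. Their main result [1, Theorem 2] states that, for arbitrarily different $f_i$, their method `FedCALM` reaches accuracy $\varepsilon$ in

$$R=\mathcal O\left(\frac{\Delta L\beta^2}{\varepsilon^2(1-\varepsilon_q)^2}+\frac{\Delta L\rho^2\sigma^2\beta}{M\varepsilon^4(1-\varepsilon_q)^4}\right)\tag{1}$$

rounds. The notation is recalled in Section 4.

Much of their proof is spent comparing the momentum with the gradient at the server point. That point stands still during a round and then makes a jump distorted by compression. We compare with a point that moves slowly at every step, which removes most of the computation.

## 2 Related Works

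### 2.1 Methods for Communication Compression

`FedCALM` applies Error Feedback (`EF`) [2] to model updates and `EF21` [3] to control variates. Gruntkowska, Tyurin and Richtárik [4, Section 2] observed that a change of variables turns `EF` into an `EF21` recursion on the iterates. We use their observation client by client.

Applying `EF21` to a momentum is due to Fatkhullin et al. [5]. Khirirat et al. [6] analyse normalized versions of these methods through unsquared errors, as we do.

### 2.2 Local Steps

The control variates come from `SCAFFOLD` [7], and `SCAFCOM` [8] combines them with compression. Virtual iterates are a standard tool. The view that local steps and compression both act as delays relative to a virtual sequence is developed by Stich and Karimireddy [9].

### 2.3 Spectral Methods in FL

Our descent inequality and the splitting of momentum error into noise and bias follow Cutkosky and Mehta [10]. See Pethick et al. [11] for the version in general norms, which covers `Muon` [12].

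`FedMuon` [13] has local steps without compression. Its guarantee is stated at the averaged local iterates, to which our virtual path reduces when compression is off. `EF21-Muon` [14] has compression without local steps. Matching the memory of the momentum to a delay also appears in the asynchronous method of [15].

To our knowledge, [1] contains the only previous proof of (1). We use no result of these papers as a black box.

## 3 Contribution

- **A simpler proof.** Two short lemmas and one momentum induction yield both convergence theorems of [1]. The original argument uses six lemmas, three corollaries and two descent computations. Section 4.2 explains which steps disappear.
- **A sharper rate.** In (1), we replace $\beta^2$ by $\beta$ in the first term and $\beta$ by $1/K$ in the second.
- **An explicit range of validity.** The proof in [1] obtains (1) by discarding terms that are of lower order for large $R$. We give a bound for every $\varepsilon$ and deduce (1) in the same sense, with an explicit threshold. We also show that (1) cannot hold with one constant for all $\varepsilon$ and $M$ simultaneously.

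## 4 Main Results

### 4.1 Preliminaries

**Matrix norms.** The spectral norm is $\|\cdot\|$, and its dual, the nuclear norm, is $\|\cdot\|_*$. With $\rho=\sqrt{\min(d_1,d_2)}$ we have $\|x\|_*\le\rho\|x\|_F$.

**Compression.** Each call to the compressor $C$ uses fresh randomness. For some $\beta\ge1$ and for both norms $|\cdot|\in\{\|\cdot\|,\|\cdot\|_*\}$,

$$\mathbb E|C(x)-x|\le(1-1/\beta)|x|.\tag{2}$$

**LMO and Newton–Schulz steps.** Let $\operatorname{lmo}(p)$ minimize $\langle p,y\rangle$ over $\|y\|\le1$. By duality, the minimum is $-\|p\|_*$. The algorithms use an approximation $\mathrm{NS}^q$. As in [1], $\varepsilon_q<1$ is a constant that bounds $\|\mathrm{NS}^q(p)-\operatorname{lmo}(p)\|$ throughout the run.

**Assumption 1.** For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$.

**Assumption 2.** The gap $\Delta=f(x^0)-\inf f$ is finite.

**Algorithmic notation.** Local step $k$ of round $r$ takes place at time $t=rK+k$. A bar denotes the average over clients. We write

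$$\gamma=1-\varepsilon_q,\qquad G_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|_*.$$

Accuracy $\varepsilon$ means $G_R\le\varepsilon$.

Both algorithms of [1] start from $e_i^0=0$ and $c_i^0=\nabla f_i(x^0)$, and maintain $c^r=\frac1M\sum_i c_i^r$. In round $r$, client $i$ sets $x_i^{r,0}=x^r$ and takes the steps

$$x_i^{r,k+1}=x_i^{r,k}+\eta u_{i,t},\qquad u_{i,t}=\mathrm{NS}^q(p_{i,t}),\qquad 0\le k<K.\tag{3}$$

Its displacement $y_i^{r+1}=x_i^{r,K}-x^r$ is then sent with error feedback:

$$v_i^{r+1}=C(y_i^{r+1}+e_i^r),\qquad e_i^{r+1}=e_i^r+y_i^{r+1}-v_i^{r+1},\qquad x^{r+1}=x^r+\bar v^{r+1}.\tag{4}$$

The two algorithms differ in the choice of $p_{i,t}$ and in the update of $c_i^r$.

### 4.2 Motivation

**One path.** Let $z_t$ be $x^0$ plus the sum of all averaged local steps before time $t$. This path moves by at most $2\eta$ per step, whatever the compressor does.

**Two compressions.** The server model is an average of compressed copies of the clients' cumulative paths. Each control variate is a compressed copy of a gradient or momentum. In both cases, the copy lags behind its target by at most $\beta$ rounds of motion. This statement replaces the three separate compression recursions of [1].

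**Momentum.** Measured against $\nabla f_i(z_t)$, the momentum obeys the same recursion at every step, including at round boundaries. We therefore need neither a bound on the server's jumps nor a double expansion over rounds and local steps.

The same decomposition gives the one-step increment of the momentum directly. This replaces the second expansion and the summation by parts in [1]. Compression enters the recursion only after multiplication by the momentum parameter, which is why the rate improves.

### 4.3 Deterministic Algorithm

`FedCALM-D` consists of (3) and (4) with

$$p_{i,t}=\nabla f_i(x_i^{r,k})-c_i^r+c^r,\qquad c_i^{r+1}=c_i^r+C\big(\nabla f_i(x_i^{r,K})-c_i^r\big).$$

**Theorem 1.** *Under Assumptions 1 and 2, `FedCALM-D` with $\eta=\gamma\varepsilon/(136\beta^2LK)$ satisfies $G_R\le\varepsilon$ whenever*

$$R\ge\frac{272\,\beta^2\Delta L}{\gamma^2\varepsilon^2}.$$

**Discussion.** This is [1, Theorem 1] with an explicit constant. The proof is in Appendix A.1.

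### 4.4 Stochastic Algorithm

**Assumption 3.** At time $t$, client $i$ draws a fresh sample and observes $\nabla f_i(x_i^{r,k})+\zeta_{i,t}$. Conditionally on the past, the noises are independent across clients, have mean zero, and satisfy $\mathbb E\|\zeta_{i,t}\|_F^2\le\sigma^2$.

`FedCALM` consists of (3) and (4) with $m_{i,0}=\nabla f_i(x^0)$ and

$$\begin{aligned}
m_{i,t+1}&=(1-\alpha)m_{i,t}+\alpha\big(\nabla f_i(x_i^{r,k})+\zeta_{i,t}\big),\\
p_{i,t}&=m_{i,t'}-c_i^r+c^r,\\
c_i^{r+1}&=c_i^r+C\big(m_{i,(r+1)K}-c_i^r\big).
\end{aligned}\tag{5}$$

We allow both $t'=t$, which is the version analysed in [1], and $t'=t+1$, as in `FedMuon`. The initial momentum is the one used in the proof in [1]. The pseudocode there prints an exact gradient in $p_{i,t}$. This is unavailable in the stochastic setting, and we follow the definition in that paper's appendix.

**Theorem 2.** *Let Assumptions 1–3 hold and put $s=\rho\sigma$. For all $\eta>0$ and $0<\alpha\le1/(\beta K)$, `FedCALM` satisfies*

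$$\gamma G_R\le\frac{\Delta}{\eta KR}+\frac{56L\eta}{\alpha}+8\alpha\beta s\sqrt K+2s\sqrt{\frac\alpha M}.\tag{6}$$

*Consequently, for every $\varepsilon>0$, suitable $\eta$ and $\alpha$ give $G_R\le\varepsilon$ whenever*

$$R\ge\frac{896\,\Delta L}{\gamma^2\varepsilon^2}\max\left\{\beta,\ \frac{32\,\beta s}{\sqrt K\,\gamma\varepsilon},\ \frac{64\,s^2}{MK\gamma^2\varepsilon^2}\right\}.\tag{7}$$

*In particular, (1) holds with an absolute constant once $\gamma\varepsilon\le s\sqrt K/M$. If $\sigma=0$ or $M\le\beta K$, it holds for every $\varepsilon>0$.*

The proof is in Appendix A.2.

**Discussion.** Theorem 2 covers the whole regime in which [1] derives (1). The last step of that derivation neglects $\beta\sqrt{\alpha K}$ and $\beta\alpha K$ in comparison with $M^{-1/2}$, because $\alpha\to0$ as $R\to\infty$. Whenever $\beta\sqrt{\alpha K}\le M^{-1/2}$, our condition on $\alpha$ holds and (6) gives

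$$\gamma G_R\le\frac{\Delta}{\eta KR}+\frac{56L\eta}{\alpha}+10s\sqrt{\frac\alpha M}.$$

Up to absolute constants, this is the final inequality of [1], with $L\eta/\alpha$ in place of the larger $L\eta K\beta^2+L\eta K\beta/\alpha$.

The leading term of (7) does not depend on compression. For $\beta=\gamma=1$, its three terms match those of `FedMuon` with exact initialization [13, Theorem 2].

The next statement shows that the asymptotic reading of (1) is necessary. It is not used in the convergence proofs.

**Proposition 3.** *For every integer $N\ge1$ there is an instance with*

$$d_1=d_2=K=L=1,\qquad \beta=2,\qquad \Delta=\tfrac12,\qquad \varepsilon_q=0,\qquad \sigma^2\le M,$$

*on which `FedCALM` has $G_R\ge1/36$ for all $R\le N$, $\eta>0$ and $\alpha\in[0,1]$.*

At $\varepsilon=1/40$, the expression in (1) is bounded independently of $N$ on these instances. Hence (1) cannot hold uniformly in all parameters. The example, given in Appendix A.3, uses skewed noise as in the counterexamples for `signSGD` [16]. A related obstruction for decentralized `Muon` appears in [17].

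## 5 Limitations

As in [1], we require global smoothness, full participation and exact initial gradients. We do not claim that the dependence on $\beta$ is optimal. Proposition 3 shows that a uniform version of (1) needs an extra term, but not that the middle term of (7) is sharp.

## 6 Conclusion

Along a virtual path that advances at every step, compression and local steps together act as a delay of $\beta K$ steps. A momentum whose memory $1/\alpha$ is at least this long absorbs the delay. This gives a short proof of the guarantees of [1] and removes $\beta$ from the leading stochastic term.

## References

1. D. Bystrov, G. Chirkov, D. Medyakov, D. Bylinkin, A. Beznosikov. Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434, 2026.
2. F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
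3. P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203, 2021.
4. K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. ICML, 2023.
5. I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! arXiv:2305.15155, 2023.
6. S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, P. Richtárik. Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. arXiv:2410.16871, 2024.
7. S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
8. X. Huang, P. Li, X. Li. Stochastic controlled averaging for federated learning with communication compression. arXiv:2308.08165, 2023.
9. S. U. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.
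10. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
11. T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
12. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
13. Y. Takezawa, A. Koloskova, X. Jiang, S. U. Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337, 2025.
14. K. Gruntkowska, A. Gaponov, Z. Tovmasyan, P. Richtárik. Error feedback for Muon and friends. arXiv:2510.00643, 2025.
15. A. Sadiev, A. Maranjyan, I. Ilin, P. Richtárik. Ringmaster LMO: Asynchronous linear minimization oracle momentum method. arXiv:2605.18174, 2026.
16. S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
17. H. Zhang, B. Kong, J. Geng, Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.

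## Appendix A: Proofs

Define

$$z_{i,t}=x^0+\eta\sum_{j<t}u_{i,j},\qquad z_t=\frac1M\sum_{i=1}^M z_{i,t},\qquad h=\eta K\beta.$$

Since $\|u_{i,t}\|\le1+\varepsilon_q\le2$, each of these paths moves by at most $2\eta$ per step. The next two lemmas serve both algorithms.

**Lemma 1 (tracking).** *Let $|\cdot|$ be either norm in (2). Suppose that random matrices $a_t$ satisfy $\mathbb E|a_{rK+k}-a_{rK}|\le B$ for all $r$ and $0\le k\le K$. Let*

$$w^0=a_0,\qquad w^{r+1}=w^r+C(a_{(r+1)K}-w^r).$$

*Then $\mathbb E|a_{rK+k}-w^r|\le\beta B$ for all $r$ and $0\le k\le K$.*

*Proof.* Suppose $\mathbb E|a_{rK}-w^r|\le(\beta-1)B$, which is true for $r=0$. The triangle inequality gives the claim for round $r$. The case $k=K$ and (2) then give

$$\mathbb E|a_{(r+1)K}-w^{r+1}|\le(1-1/\beta)\beta B=(\beta-1)B.\qquad\square$$

**Lemma 2 (virtual path).** *For $t=rK+k$ with $0\le k\le K$,*

$$\mathbb E\|x^r-z_t\|\le2h,\qquad \mathbb E\|x_i^{r,k}-z_t\|\le4h.\tag{8}$$

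*If moreover $\mathbb E\|p_{i,t}-\nabla f(z_t)\|_*\le D$ for all $i$ and $t<KR$, then*

$$\gamma G_R\le\frac{\Delta}{\eta KR}+2D+4Lh.\tag{9}$$

*Proof.* Put $w_i^r=z_{i,rK}-e_i^r$. Since $y_i^{r+1}=z_{i,(r+1)K}-z_{i,rK}$, the update (4) gives

$$w_i^{r+1}=w_i^r+v_i^{r+1}=w_i^r+C(z_{i,(r+1)K}-w_i^r),\qquad x^r=\bar w^r.$$

Lemma 1 with $B=2\eta K$, averaged over $i$, gives the first bound in (8). The second follows because $\|x_i^{r,k}-x^r\|\le2\eta K\le2h$.

Now write $g=\nabla f(z_t)$, $p=p_{i,t}$ and $\ell=\operatorname{lmo}(p)$. Then

$$\begin{aligned}
\langle g,u_{i,t}\rangle&=\langle p,\ell\rangle+\langle g-p,\ell\rangle+\langle g,u_{i,t}-\ell\rangle\\
&\le-\|p\|_*+\|g-p\|_*+\varepsilon_q\|g\|_*\\
&\le-\gamma\|g\|_*+2\|g-p\|_*.
\end{aligned}$$

Smoothness gives $f(z_{t+1})\le f(z_t)+\eta\langle g,\bar u_t\rangle+\frac L2(2\eta)^2$. Therefore

$$\gamma\,\mathbb E\|\nabla f(z_t)\|_*\le\frac{\mathbb Ef(z_t)-\mathbb Ef(z_{t+1})}{\eta}+2D+2L\eta.$$

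By (8), replacing $z_t$ with $x^r$ on the left costs at most $2Lh$. Average over $t<KR$ and use $\eta\le h$. $\square$

### A.1 Proof of Theorem 1

Set $a_{i,0}=\nabla f_i(x^0)$, and $a_{i,rK+k}=\nabla f_i(x_i^{r,k})$ for $1\le k\le K$. By (8), $\mathbb E\|a_{i,t}-\nabla f_i(z_t)\|_*\le4Lh$ for all $t$. Within a round, $a_{i,t}$ therefore moves by at most $8Lh+2L\eta K\le10Lh$ in expectation. Lemma 1 gives

$$\mathbb E\|c_i^r-\nabla f_i(z_t)\|_*\le10\beta Lh+4Lh\le14\beta Lh.$$

By averaging, the same bound holds for $c^r-\nabla f(z_t)$. Hence

$$\mathbb E\|p_{i,t}-\nabla f(z_t)\|_*\le4Lh+28\beta Lh\le32\beta Lh,$$

and (9) yields

$$\gamma G_R\le\frac{\Delta}{\eta KR}+68\beta^2L\eta K.$$

For the stated $\eta$ and $R$, each term is at most $\gamma\varepsilon/2$. $\square$

### A.2 Proof of Theorem 2

The condition on $\alpha$ says that $h\le\eta/\alpha$. Define the bias $b_{i,t}$ by the decomposition

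$$m_{i,t}=\nabla f_i(z_t)+n_{i,t}+b_{i,t},\qquad n_{i,t}=\alpha\sum_{j<t}(1-\alpha)^{t-1-j}\zeta_{i,j}.$$

**Noise.** By Assumption 3, distinct noises are orthogonal in $L^2$. For deterministic weights $\lambda_{i,j}$, Jensen's inequality and $\|\cdot\|_*\le\rho\|\cdot\|_F$ thus give

$$\mathbb E\Big\|\sum_{i,j}\lambda_{i,j}\zeta_{i,j}\Big\|_*\le s\Big(\sum_{i,j}\lambda_{i,j}^2\Big)^{1/2}.\tag{10}$$

Since $\alpha^2\sum_{j\ge0}(1-\alpha)^{2j}\le\alpha$, we obtain

$$\mathbb E\|n_{i,t}\|_*\le s\sqrt\alpha,\qquad \mathbb E\|\bar n_t\|_*\le s\sqrt{\alpha/M}.$$

**Bias.** For $t=rK+k$ with $0\le k<K$, let $\delta_{i,t}=\nabla f_i(x_i^{r,k})-\nabla f_i(z_t)$. By (8), $\alpha\,\mathbb E\|\delta_{i,t}\|_*\le4\alpha Lh\le4L\eta$. The momentum update in (5) becomes

$$b_{i,t+1}=(1-\alpha)b_{i,t}+\alpha\delta_{i,t}+\nabla f_i(z_t)-\nabla f_i(z_{t+1}),\qquad b_{i,0}=0.$$

Thus $\mathbb E\|b_{i,t+1}\|_*\le(1-\alpha)\mathbb E\|b_{i,t}\|_*+6L\eta$. By induction,

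$$\mathbb E\|b_{i,t}\|_*\le6L\eta/\alpha.$$

**Control variates.** The same update can be written as

$$m_{i,t+1}-m_{i,t}=\alpha(\zeta_{i,t}-n_{i,t}+\delta_{i,t}-b_{i,t}).$$

Sum this over at most $K$ steps. Apply (10) to the sum of the $\zeta_{i,t}$ and the triangle inequality to the rest. As $\alpha K\le1$, the expected nuclear norm of the sum is at most

$$\alpha s\sqrt K+\alpha Ks\sqrt\alpha+10L\eta K\le2\alpha s\sqrt K+10L\eta K.$$

Lemma 1 and $h\le\eta/\alpha$ now give, for $0\le k\le K$,

$$\mathbb E\|m_{i,rK+k}-c_i^r\|_*\le2\alpha\beta s\sqrt K+10L\eta/\alpha.\tag{11}$$

**Descent.** We have

$$p_{i,t}-\nabla f(z_t)=(m_{i,t'}-c_i^r)-(\bar m_t-c^r)+\bar n_t+\bar b_t.$$

For either choice of $t'$, both brackets obey the bound (11). Hence Lemma 2 applies with

$$D=4\alpha\beta s\sqrt K+s\sqrt{\alpha/M}+26L\eta/\alpha.$$

Together with $4Lh\le4L\eta/\alpha$, this proves (6).

**Parameters.** Put $\theta=\gamma\varepsilon$ and choose

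$$\alpha=\min\left\{\frac1{\beta K},\ \frac{\theta}{32\beta s\sqrt K},\ \frac{M\theta^2}{64s^2}\right\},\qquad \eta=\frac{\alpha\theta}{224L},$$

keeping only the first entry of the minimum if $s=0$. Each of the last three terms of (6) is at most $\theta/4$. So is the first once $R\ge896\Delta L/(\alpha K\theta^2)$, which is (7).

Finally, the expression in (1) equals $(\Delta L/\theta^2)(P+Q)$ with $P=\beta^2$ and $Q=\beta s^2/(M\theta^2)$. The first and third entries of the maximum in (7) are at most $P$ and $64Q$. The middle entry vanishes if $s=0$, and is at most $32Q$ if $\theta\le s\sqrt K/M$. It also equals $32\sqrt{M/(\beta K)}\sqrt{PQ}$, which is at most $16(P+Q)$ if $M\le\beta K$. This proves (1) in each stated case. $\square$

### A.3 Proof of Proposition 3

**The instance.** Let all $f_i$ equal $f$, where $f'(x)=\max\{-1,\min\{x,1\}\}$. Take $x^0=1$, $C(x)=x/2$ and the exact oracle $-\operatorname{sign}(p)$. Since $K=1$, we have $t=r$.

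Put $A=9N2^N$. The noises are independent, equal to $-(8N-1)A$ with probability $1/(8N)$ and to $A$ otherwise. They have mean zero, and their variance $\sigma^2$ depends only on $N$.

Call a client *typical* if its first $N$ noises all equal $A$. This has probability at least $7/8$. By the law of large numbers, we can fix $M\ge\sigma^2$ so that, with probability at least $1/2$, at least $3/4$ of the clients are typical and $|\bar\zeta_t|\le1$ for all $t<N$. We work on this event, which does not depend on $\eta$ or $\alpha$.

**Typical clients always step left.** By (5), the outputs $(m_{i,t}-1,\ c_i^t-1)$ depend linearly on the inputs $f'(x^j)-1+\zeta_{i,j}$, $j<t$. The same linear map applies to the client averages. Inputs bounded by $3$ in absolute value produce outputs bounded by $3\alpha N$ up to time $N$. The averaged input is of this kind, and a typical client's input is of this kind plus the constant $A$.

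The constant input $A$ produces outputs $(\mu_t,\kappa_t)$ with

$$\mu_t=A\big(1-(1-\alpha)^t\big),\qquad \kappa_0=0,\qquad \kappa_{t+1}=\tfrac12(\kappa_t+\mu_{t+1}).$$

Since $\mu_t$ is nondecreasing, $\mu_{t+1}-\kappa_{t+1}\ge\frac12(\mu_t-\kappa_t)$. Also $\mu_1-\kappa_0=\alpha A$ and $\mu_1-\kappa_1=\alpha A/2$. Hence $\mu_{t'}-\kappa_t\ge2^{-t}\alpha A$ whenever $t'\ge1$. For a typical client and $t<N$, this gives

$$p_{i,t}\ge1+2^{-N}\alpha A-9\alpha N=1.$$

If $t'=0$, then $p_{i,0}=1$ directly. So typical clients have $u_{i,t}=-1$, and $\bar u_t\in[-1,-1/2]$.

**The iterates cannot stay near the minimum.** By (4),

$$x^{r+1}-x^r=\bar e^{r+1}=\tfrac12(\bar e^r+\eta\bar u_r).$$

By induction, each of the first $N$ steps therefore lies in $[-\eta,-\eta/4]$.

Let $J=\lfloor1/(2\eta)\rfloor+1$. Among $x^0,\dots,x^{R-1}$, the first $\min\{J,R\}$ points are at least $1/2$. Fewer than $4/\eta+1$ of the points, and hence at most $8J$, lie in $(-1/2,1/2)$. Thus at least one ninth of them satisfy $|f'(x^r)|\ge1/2$. Accounting for the probability of the event,

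$$G_R\ge\frac12\cdot\frac19\cdot\frac12=\frac1{36}.\qquad\square$$
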